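\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\overline{\mathcal{H}}}
\newcommand{\one}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\ML}{^{\mathrm{ML}}_{\mathbf{N}}}
\newcommand{\step}[1]{\medskip\noindent\textbf{\emph{#1}}\ }

\title{A Short Proof of the Error Bounds for Multilevel Stochastic Approximation of Value-at-Risk and Expected Shortfall}
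\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{.8\linewidth}
\small
{\bf Abstract.}
We give a short, self-contained proof of the mean squared error bounds of Cr\'epey, Frikha and Louzi for the multilevel stochastic approximation of the value-at-risk (VaR) and expected shortfall (ES) of a nested loss. It uses one identity for the positive part, one explicit Lyapunov function and one lemma on numerical sequences. The statement obtained is stronger than the original one. It needs no assumed convergence rate for the densities, and the best of the three original VaR rates holds in all cases. In particular, under the standing assumptions, an accuracy $\varepsilon$ on the VaR costs $\mathrm{O}(\varepsilon^{-5/2})$ as soon as the cash flows are square integrable.
\end{minipage}
\end{center}

\section{Introduction}

The future loss of a derivatives portfolio is a conditional expectation, which usually has to be simulated. Estimating its value-at-risk (VaR) and expected shortfall (ES) thus takes two layers of simulation, as in Gordy and Juneja~\cite{GJ}. Barrera et al.~\cite{Barrera} handle the outer layer by the stochastic approximation (SA) scheme that Bardou et al.~\cite{BFP} derived from the variational formula of Rockafellar and Uryasev~\cite{RU}. Cr\'epey et al.~\cite{CFL} accelerate it with the multilevel SA (MLSA) method of Frikha~\cite{Frikha}, which descends from Giles~\cite{Giles}. Their main result, \cite[Theorem~4.6]{CFL}, bounds the mean squared errors of both estimators. Its proof, auxiliary results included, fills seven appendices. The subsequent papers~\cite{CFLP,CFLS} build on the same analysis, and we know of no other proof.

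We prove this theorem in full, and slightly more, without using any result of~\cite{CFL}. Three changes account for most of the simplification.

First, one must bound the probability that the exact loss and its approximation by $1/h$ inner samples lie on opposite sides of the VaR. In \cite[Proposition~4.2]{CFL}, three different hypotheses on the inner noise lead to three proofs and three rates. We observe that the best rate, $h^{1/2}$, already follows from the weak error assumption made in~\cite{CFL}, through a one-step version of Tanaka's formula. That formula is classical, as is the splitting argument we combine it with (see Avikainen~\cite{Avi} and Giorgi et al.~\cite{GLP}). The rate is also known under other conditions on the noise; see Giles and Haji-Ali~\cite{GH}. We have not seen it deduced from the weak error.

Second, one needs the fourth moment of the VaR iterates, although the objective function is not strongly convex. The known remedy is a Lyapunov function that is polynomial near the target and exponential far from it; see Gadat and Panloup~\cite{GP}, Costa and Gadat~\cite{CG} and the piecewise construction of Zhang et al.~\cite{ZHCX}. Chen et al.~\cite{CKW} use moment generating functions instead. In \cite[Appendices~C--E]{CFL}, a family of Lyapunov functions built from the objective is estimated successively at four orders. We keep the general idea but use a single function, $\sinh^4$. It does not depend on $h$ and satisfies a closed recursive inequality.

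Third, the ES bound is derived in \cite[Appendix~G]{CFL} from a five-term expansion of the difference between two coupled VaR schemes. We do not need this difference for the ES, because each ES iterate is close enough to an average of i.i.d.~variables. For the VaR, it suffices to expand the square of the difference over one step.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:nsa} gives the estimates for one nested scheme. Section~\ref{sec:mlsa} states the main theorem, checks that it contains \cite[Theorem~4.6]{CFL} and derives the complexities. The remaining proofs are in Appendices~\ref{app:bias}--\ref{app:main}.

\section{Baseline setup}
\label{sec:setup}

Let $Y$ and $Z$ be independent random vectors and let $\varphi$ be a real-valued measurable function with $\varphi(Y,Z)\in L^2(\P)$. Set $\cH:=\{1,\frac12,\frac13,\dots\}$ and $\bH:=\cH\cup\{0\}$. The loss and its approximations are
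\[
X_0:=\E[\varphi(Y,Z)\,|\,Y],\qquad X_h:=\frac1K\sum_{k=1}^K\varphi(Y,Z^{(k)}),\quad h=\frac1K\in\cH,
\]
where the $Z^{(k)}$ are i.i.d.~copies of $Z$, independent of $Y$. Conditioning on $Y$ gives
\begin{equation}\label{eq:nested}
\E[X_h\,|\,Y]=X_0,\qquad \E[(X_h-X_0)^2]=h\,\E[(\varphi(Y,Z)-X_0)^2].
\end{equation}
Fix a confidence level $\alpha\in(0,1)$, put $\kappa:=1/(1-\alpha)$ and define
\[
\psi(\xi,x):=\xi+\kappa(x-\xi)^+,\qquad H(\xi,x):=1-\kappa\one{x\geq\xi},\qquad V_h(\xi):=\E[\psi(\xi,X_h)].
\]
Then $|H|\leq\kappa$, and $\psi$ is $\kappa$-Lipschitz in each variable. Throughout, each $X_h$, $h\in\bH$, has a distribution function $F_h$ with a continuous positive density $f_h$. Hence
\[
V_h'(\xi)=\E[H(\xi,X_h)]=\kappa\big(F_h(\xi)-\alpha\big),\qquad V_h''=\kappa f_h.
\]
The unique minimiser $\xi^h_\star$ of $V_h$ is the VaR of $X_h$, and $\chi^h_\star:=V_h(\xi^h_\star)$ is its ES~\cite{RU}.

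We write $\|\cdot\|_2$ for the $L^2(\P)$-norm. The letter $C$ denotes finite constants that depend only on the model, on the constants in the assumptions and on the parameters $h_0$ and $M$ of Sect.~\ref{sec:mlsa}. They never depend on $h$, on the level, or on the numbers of levels and iterations.

\section{Nested stochastic approximation}
\label{sec:nsa}

Let $\gamma_n:=\gamma_1n^{-\beta}$, $n\geq1$, with $\gamma_1>0$ and $\beta\in(0,1]$, and let $\bar\gamma_n:=\frac1n\sum_{k=1}^n\gamma_k$. We set $\gamma_0:=\gamma_1$ and use $\gamma_n\leq\gamma_{n-1}\leq2\gamma_n$ without further mention. For $h\in\cH$, the nested scheme is
\begin{equation}\label{eq:nsa}
\xi^h_n=\xi^h_{n-1}-\gamma_nH(\xi^h_{n-1},X_h^{(n)}),\qquad
\chi^h_n=\frac1n\sum_{k=1}^n\psi(\xi^h_{k-1},X_h^{(k)}),\qquad n\geq1.
\end{equation}
Here, for some filtration $(\cF_n)_{n\geq0}$, the initial value $\xi^h_0$ is $\cF_0$-measurable and $X_h^{(n)}$ is an $\cF_n$-measurable copy of $X_h$ that is independent of $\cF_{n-1}$. The formula for $\chi^h_n$ solves the ES recursion of~\cite{CFL}, whose initial value $\chi^h_0$ cancels at the first step.

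\subsection{Bias analysis}

\begin{assumption}\label{asp:model}
\begin{enumerate}[\rm(i)]
\item We have $\sup_{h\in\bH}(\|f_h\|_\infty+[f_h]_{\mathrm{Lip}})<\infty$, and $\inf_{h\in\bH,\,|\xi|\leq R}f_h(\xi)>0$ for every $R>0$.
\item For all $h\in\cH$,
\[
|F_h(\xi^0_\star)-F_0(\xi^0_\star)|+\bigg|\int_{\xi^0_\star}^\infty\big(F_h(\xi)-F_0(\xi)\big)\,\mathrm{d}\xi\bigg|\leq Ch.
\]
\end{enumerate}
\end{assumption}

Since $\E[(X_h-\xi)^+]=\int_\xi^\infty(1-F_h)$, part~(ii) says that
\begin{equation}\label{eq:weak}
|V_h'(\xi^0_\star)|+|V_h(\xi^0_\star)-V_0(\xi^0_\star)|\leq Ch.
\end{equation}
Write $a_h:=V_h''(\xi^h_\star)$ and $\Lambda_h:=[V_h'']_{\mathrm{Lip}}$, both of which are positive. By Taylor's formula,
\begin{equation}\label{eq:taylor}
|V_h'(\xi^h_\star+x)-a_hx|\leq\tfrac12\Lambda_hx^2,\qquad x\in\R.
\end{equation}
Using this for $|x|\leq a_h/\Lambda_h$ and the monotonicity of $V_h'$ for larger $|x|$, as in \cite[Appendix~D]{CFL}, we get
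\begin{equation}\label{eq:drift}
|V_h'(\xi^h_\star+x)|\geq\frac{a_h|x|}{2}\wedge\frac{a_h^2}{2\Lambda_h},\qquad x\in\R.
\end{equation}
Finally, let $A_h(\xi):=\{\one{X_h\geq\xi}\neq\one{X_0\geq\xi}\}$ be the event that $\xi$ separates $X_h$ from $X_0$.

\begin{proposition}\label{prp:bias}
Under Assumption~\ref{asp:model}, for all $h\in\cH$,
\begin{enumerate}[\rm(i)]
\item $\P[A_h(\xi^0_\star)]\leq Ch^{1/2}$;
\item $|\xi^h_\star-\xi^0_\star|+|\chi^h_\star-\chi^0_\star|\leq Ch$;
\item $|a_h-a_0|\leq Ch^{1/4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

\subsection{Convergence analysis}

\begin{assumption}\label{asp:algo}
For some $\theta>0$, all initial values satisfy $\E[\exp(\theta|\xi^h_0|)]\leq C$. If $\beta=1$, then moreover $\lambda\gamma_1>2$, where
\begin{equation}\label{eq:lambda}
\lambda:=\inf_{h\in\bH}\bigg(a_h\wedge\frac{\theta a_h^2}{4\Lambda_h}\bigg).
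\end{equation}
\end{assumption}

By Proposition~\ref{prp:bias}(ii), the $\xi^h_\star$ are bounded. Assumption~\ref{asp:model}(i) therefore ensures that $\lambda>0$, whatever the value of $\beta$.

We denote the VaR error, and the ES estimator one would use if the VaR were known, by
\[
e^h_n:=\xi^h_n-\xi^h_\star,\qquad \widehat\chi^h_n:=\frac1n\sum_{k=1}^n\psi(\xi^h_\star,X_h^{(k)}).
\]

\begin{theorem}\label{thm:nsa}
Under Assumptions~\ref{asp:model} and~\ref{asp:algo}, for all $h\in\cH$,
\begin{enumerate}[\rm(i)]
\item $\E[(e^h_n)^4]\leq C\gamma_n^2$ for $n\geq0$;
\item $\|\E[e^h_n\,|\,\cF_0]\|_2\leq C\gamma_n$ for $n\geq0$;
\item $\|\chi^h_n-\widehat\chi^h_n\|_2\leq C\bar\gamma_n$ for $n\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:nsa}.
\end{proof}

\section{Multilevel stochastic approximation}
\label{sec:mlsa}

Fix $h_0\in\cH$ and an integer $M\geq2$, and let $h_\ell:=h_0M^{-\ell}$. Level $0$ runs \eqref{eq:nsa} with $h=h_0$. Each level $\ell\geq1$ runs it with both $h=h_\ell$ and $h=h_{\ell-1}$, driven by i.i.d.~copies of the pair $(X_{h_\ell},X_{h_{\ell-1}})$ of Sect.~\ref{sec:setup}. The innovations of different levels are independent, and the family of all initial values is independent of the innovations. We let $\cF_n$ be generated by all initial values and the first $n$ innovations of every level. For $L\geq1$ and positive integers $\mathbf{N}=(N_0,\dots,N_L)$, the MLSA estimators of~\cite{CFL} are
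\begin{equation}\label{eq:ml}
\xi\ML:=\xi^{h_0}_{N_0}+\sum_{\ell=1}^L(\xi^{h_\ell}_{N_\ell}-\xi^{h_{\ell-1}}_{N_\ell}),\qquad
\chi\ML:=\chi^{h_0}_{N_0}+\sum_{\ell=1}^L(\chi^{h_\ell}_{N_\ell}-\chi^{h_{\ell-1}}_{N_\ell}),
\end{equation}
where both terms of the $\ell$th difference come from level $\ell$.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:model} and~\ref{asp:algo}, for all $L$ and $\mathbf{N}$,
\begin{align}
\E[(\xi\ML-\xi^{h_L}_\star)^2]&\leq C\bigg(\gamma_{N_0}+\Big(\sum_{\ell=1}^L\gamma_{N_\ell}\Big)^2+\sum_{\ell=1}^L\gamma_{N_\ell}^{3/2}+\sum_{\ell=1}^L\gamma_{N_\ell}h_\ell^{1/2}\bigg),\label{eq:var}\\
\E[(\chi\ML-\chi^{h_L}_\star)^2]&\leq C\bigg(\frac1{N_0^{1\wedge2\beta}}+\sum_{\ell=1}^L\frac{h_\ell}{N_\ell}+\Big(\sum_{\ell=1}^L\bar\gamma_{N_\ell}\Big)^2\bigg).\label{eq:es}
\end{align}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
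\end{proof}

\begin{corollary}\label{cor:cfl}
Theorem~4.6 of~\cite{CFL} holds.
\end{corollary}

\begin{proof}
We first check that its hypotheses imply ours. Assumption~\ref{asp:model}(i) is \cite[Assumption~3.5]{CFL}. By \cite[Assumption~3.2(i)]{CFL}, both terms in Assumption~\ref{asp:model}(ii) have the form $ch+\mathrm{o}(h)$ as $h\downarrow0$. They are thus at most $Ch$ on all of $\cH$, which accumulates only at $0$. The initial values in~\cite{CFL} satisfy
\[
\sup_{h\in\bH}\E[|\xi^h_0|^4\exp(\theta|\xi^h_0|)]<\infty\qquad\text{with }\theta=4\Big(1\vee\frac{\alpha}{1-\alpha}\Big)\sup_{h\in\bH}\|V_h''\|_\infty,
\]
which gives our moment condition for this $\theta$. When $\beta=1$, it is assumed there that $\bar\lambda_2\gamma_1>2$, where
\[
\bar\lambda_2=\inf_{h\in\bH}\Big(\tfrac34a_h\wedge2\|V_h''\|_\infty d_h^2\Big),\qquad d_h:=\frac{a_h^2}{2\Lambda_h}.
\]
Letting $x\to+\infty$ in \eqref{eq:drift} shows that $d_h\leq1$. Hence $2\|V_h''\|_\infty d_h^2\leq\theta d_h/2$, so that $\bar\lambda_2\leq\lambda$ and $\lambda\gamma_1>2$.

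We next compare the conclusions. The VaR bound of~\cite{CFL} is \eqref{eq:var} with $h_\ell^{1/2}$ replaced by $\epsilon(h_\ell)$. Depending on the hypothesis made on the inner noise, $\epsilon(h)$ is $h^{p_\star/(2+2p_\star)}$ for some $p_\star>1$, or $h^{1/2}|\ln h|^{1/2}$, or $h^{1/2}$. In each case $h_\ell^{1/2}\leq C\epsilon(h_\ell)$ for $\ell\geq1$, since $h_\ell\leq\frac12$. The ES bound of~\cite{CFL} is \eqref{eq:es} with the additional nonnegative terms $\sum_{\ell=1}^L\bar\gamma_{N_\ell}\epsilon(h_\ell)/N_\ell$ and $\sum_{\ell=1}^LN_\ell^{-2}\sum_{k=1}^{N_\ell}\gamma_k^{3/2}$ on the right.
\end{proof}

\subsection{Complexity analysis}

Computing \eqref{eq:ml} takes $\sum_{\ell=0}^LN_\ell/h_\ell$ evaluations of $\varphi$. Part~(ii) below is the ES complexity of \cite[Theorem~4.9]{CFL}. Part~(i) is obtained there only under a Lipschitz condition on certain conditional distribution functions. With just a second moment, the cost bound given there is $\varepsilon^{-8/3}$.

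\begin{corollary}\label{cor:cost}
Let Assumptions~\ref{asp:model} and~\ref{asp:algo} hold with $\beta=1$. For $\varepsilon\in(0,h_0)$, take $L=\lceil\ln(h_0/\varepsilon)/\ln M\rceil$. Then as $\varepsilon\downarrow0$:
\begin{enumerate}[\rm(i)]
\item $N_\ell=\lceil\varepsilon^{-9/4}h_\ell^{3/4}\rceil$ gives $\|\xi\ML-\xi^0_\star\|_2\leq C\varepsilon$ at a cost $\mathrm{O}(\varepsilon^{-5/2})$;
\item $N_\ell=\lceil\varepsilon^{-2}Lh_\ell\rceil$ gives $\|\chi\ML-\chi^0_\star\|_2\leq C\varepsilon$ at a cost $\mathrm{O}(\varepsilon^{-2}|\ln\varepsilon|^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\varepsilon/M<h_L\leq\varepsilon$. So both biases are $\mathrm{O}(\varepsilon)$ by Proposition~\ref{prp:bias}(ii), and $\sum h_\ell^{-p}=\mathrm{O}(\varepsilon^{-p})$ for each $p>0$, where all sums run over $0\leq\ell\leq L$.

In case~(i), $\sum\gamma_{N_\ell}h_\ell^{1/2}\leq C\varepsilon^2$ and $\sum\gamma_{N_\ell}\leq C\varepsilon^{3/2}$, whence $\sum\gamma_{N_\ell}^{3/2}\leq C\varepsilon^{9/4}$. Also $\gamma_{N_0}\leq C\varepsilon^{9/4}$, so that \eqref{eq:var} is $\mathrm{O}(\varepsilon^2)$. The cost is at most $\sum(\varepsilon^{-9/4}h_\ell^{-1/4}+h_\ell^{-1})\leq C\varepsilon^{-5/2}$.

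In case~(ii), $\sum h_\ell/N_\ell\leq2\varepsilon^2$ and $\bar\gamma_{N_\ell}\leq\gamma_1(1+\ln N_\ell)/N_\ell\leq CL/N_\ell\leq C\varepsilon^2/h_\ell$. Hence $\sum\bar\gamma_{N_\ell}\leq C\varepsilon$, and \eqref{eq:es} is $\mathrm{O}(\varepsilon^2)$. The cost is at most $\sum(\varepsilon^{-2}L+h_\ell^{-1})\leq C\varepsilon^{-2}L^2$.
\end{proof}

\section{Conclusion}

The error bounds for MLSA follow from a fourth moment estimate for one scheme and from the fact that the inner simulation error is conditionally centred. The latter fact converts the assumed weak error into the strong error needed to couple two schemes. As a result, higher moments of the cash flows play no role in the VaR complexity bound. It would be interesting to know whether similar arguments can shorten the analysis of the adaptive algorithm of~\cite{CFLS}, where the number of inner samples is random and \eqref{eq:nested} need not hold.

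\appendix

\section{Proof of Proposition~\ref{prp:bias}}
\label{app:bias}

Let $G:=V_h-V_0$. By \eqref{eq:nested}, $\E[(X_0-\xi)^+]=\E[(X_h-\xi)\one{X_0\geq\xi}]$. Subtracting this from $\E[(X_h-\xi)^+]=\E[(X_h-\xi)\one{X_h\geq\xi}]$ gives the Tanaka-type identity
\begin{equation}\label{eq:tanaka}
G(\xi)=\kappa\,\E\big[|X_h-\xi|\,\mathds{1}_{A_h(\xi)}\big]\geq0,\qquad\xi\in\R.
\end{equation}
Recall from \eqref{eq:weak} that $G(\xi^0_\star)\leq Ch$.

\medskip\noindent(i)\ For $t>0$, Markov's inequality, \eqref{eq:tanaka} and the bound on $f_h$ give
\[
\P[A_h(\xi^0_\star)]\leq\P[|X_h-\xi^0_\star|\leq t]+\frac{G(\xi^0_\star)}{\kappa t}\leq C\Big(t+\frac ht\Big).
\]
Take $t=h^{1/2}$.

\medskip\noindent(ii)\ Since $G\geq0$, we have $\chi^0_\star\leq\chi^h_\star\leq V_h(\xi^0_\star)\leq\chi^0_\star+Ch$. Next, there is $c>0$ such that $V_h''\geq c$ on $[\xi^0_\star-1,\xi^0_\star+1]$ for all $h$. By \eqref{eq:weak}, $t:=|V_h'(\xi^0_\star)|/c\leq Ch$. If $t\leq1$, then $V_h'(\xi^0_\star-t)\leq0\leq V_h'(\xi^0_\star+t)$, so that $|\xi^h_\star-\xi^0_\star|\leq t$. This covers all but finitely many $h\in\cH$, and we enlarge $C$ for the others.

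\medskip\noindent(iii)\ We use an interpolation of Landau--Kolmogorov type. As $A_h(\xi)$ means that $\xi$ lies between $X_0$ and $X_h$, integrating \eqref{eq:tanaka} and using \eqref{eq:nested} yields $\int_\R G=\frac\kappa2\E[(X_h-X_0)^2]\leq Ch$. Since $G''$ is Lipschitz uniformly in $h$, Taylor's formula gives
\[
\bigg|\int_{-t}^tG(\xi^0_\star+x)\,\mathrm{d}x-2tG(\xi^0_\star)-\frac{t^3}{3}G''(\xi^0_\star)\bigg|\leq Ct^4.
\]
For $t=h^{1/4}$, the integral and $2tG(\xi^0_\star)$ both lie in $[0,Ch]$, so that $|G''(\xi^0_\star)|\leq Ch^{1/4}$. We conclude by~(ii), since $|a_h-a_0|\leq\Lambda_h|\xi^h_\star-\xi^0_\star|+|G''(\xi^0_\star)|$.\qed

\section{Proof of Theorem~\ref{thm:nsa}}
\label{app:nsa}

All our recursive inequalities are solved by the following variant of a lemma of Chung~\cite{Chung}.

\begin{lemma}\label{lmm:chung}
Let $A,\lambda>0$, with $\lambda\gamma_1>2$ if $\beta=1$. Let $(b_n)_{n\geq0}$ be positive with $b_n/\gamma_n^2$ nondecreasing. If $(u_n)_{n\geq0}$ is nonnegative, $u_0\leq Ab_0$ and
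\[
u_n\leq(1-\lambda\gamma_n+A\gamma_n^2)u_{n-1}+A\gamma_nb_n,\qquad n\geq1,
\]
then $\sup_nu_n/b_n$ is bounded by a constant that depends only on $A$, $\lambda$, $\gamma_1$ and $\beta$.
\end{lemma}

\begin{proof}
The ratio $w_n:=u_n/b_n$ satisfies $w_0\leq A$ and $w_n\leq q_nw_{n-1}+A\gamma_n$, where
\[
q_n:=(1-\lambda\gamma_n+A\gamma_n^2)^+\,\frac{\gamma_{n-1}^2}{\gamma_n^2}=1-\lambda\gamma_n+\frac{2\beta}{n}+\mathrm{o}(\gamma_n).
\]
The term $2\beta/n$ is $\mathrm{o}(\gamma_n)$ if $\beta<1$ and equals $(2/\gamma_1)\gamma_n$ if $\beta=1$. So there are $c>0$ and $n_0$, depending only on the four parameters, such that $0\leq q_n\leq1-c\gamma_n$ for $n>n_0$. For these $n$, we get $w_n\leq w_{n-1}\vee(A/c)$. The values $w_0,\dots,w_{n_0}$ are bounded by the recursion itself.
\end{proof}

We now fix $h\in\cH$ and write $e_n$ for $e^h_n$.

\step{Step~1. Fourth moment.}
Let $s(x):=\sinh(\theta x/4)$ and $U:=s^4$, so that $(\theta x/4)^4\leq U(x)\leq\mathrm{e}^{\theta|x|}$. By \eqref{eq:drift}, \eqref{eq:lambda} and the inequality $\tanh y\leq y\wedge1$ for $y\geq0$,
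\[
|V_h'(\xi^h_\star+x)|\geq\frac{2\lambda}{\theta}\Big(\frac{\theta|x|}{4}\wedge1\Big)\geq\frac{2\lambda}{\theta}\tanh\frac{\theta|x|}{4}.
\]
Both $V_h'(\xi^h_\star+x)$ and $U'(x)=\theta s(x)^3\cosh(\theta x/4)$ have the sign of $x$. Therefore
\begin{equation}\label{eq:U1}
U'(x)V_h'(\xi^h_\star+x)\geq2\lambda U(x).
\end{equation}
For $|y|\leq\kappa\gamma_n$, the addition formula and $\cosh\leq1+|\sinh|$ give $|s(x+y)|\leq C(|s(x)|+\gamma_n)$. Since $U''=\theta^2(s^4+\frac34s^2)$, it follows that
\begin{equation}\label{eq:U2}
U''(x+y)\leq C\big(U(x)+U(x)^{1/2}+\gamma_n^2\big).
\end{equation}
The increment $e_n-e_{n-1}$ is bounded in absolute value by $\kappa\gamma_n$, and its mean given $\cF_{n-1}$ is $-\gamma_nV_h'(\xi^h_\star+e_{n-1})$. With $U_n:=U(e_n)$, Taylor's formula, \eqref{eq:U1} and \eqref{eq:U2} thus yield
\begin{align*}
\E[U_n\,|\,\cF_{n-1}]&\leq(1-2\lambda\gamma_n)U_{n-1}+C\gamma_n^2\big(U_{n-1}+U_{n-1}^{1/2}+\gamma_n^2\big)\\
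&\leq(1-\lambda\gamma_n+C\gamma_n^2)U_{n-1}+C\gamma_n^3,
\end{align*}
where we used $C\gamma_n^2U_{n-1}^{1/2}\leq\lambda\gamma_nU_{n-1}+C^2\gamma_n^3/(4\lambda)$. Assumption~\ref{asp:algo} and the boundedness of the $\xi^h_\star$ give $\E[U_0]\leq C$. Lemma~\ref{lmm:chung} with $b_n=\gamma_n^2$ then shows that $\E[U_n]\leq C\gamma_n^2$, which proves~(i).

\step{Step~2. Conditional mean.}
By \eqref{eq:nsa}, $m_n:=\E[e_n\,|\,\cF_0]$ satisfies
\[
m_n=(1-a_h\gamma_n)m_{n-1}-\gamma_n\E[V_h'(\xi^h_\star+e_{n-1})-a_he_{n-1}\,|\,\cF_0].
\]
The last conditional expectation has $L^2(\P)$-norm at most $C\gamma_n$ by \eqref{eq:taylor} and~(i). Since $\lambda\leq a_h\leq C$ and $|1-t|\leq1-t+t^2$ for all $t\in\R$,
\[
\|m_n\|_2\leq(1-\lambda\gamma_n+C\gamma_n^2)\|m_{n-1}\|_2+C\gamma_n^2.
\]
As $\|m_0\|_2\leq C$, Lemma~\ref{lmm:chung} with $b_n=\gamma_n$ gives~(ii).

\step{Step~3. ES iterates.}
Let $\Delta_k:=\psi(\xi^h_{k-1},X_h^{(k)})-\psi(\xi^h_\star,X_h^{(k)})$. Then $|\Delta_k|\leq\kappa|e_{k-1}|$, and since $V_h'(\xi^h_\star)=0$,
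\[
\bar\Delta_k:=\E[\Delta_k\,|\,\cF_{k-1}]=V_h(\xi^h_{k-1})-V_h(\xi^h_\star)\in[0,Ce_{k-1}^2].
\]
The martingale increments $\Delta_k-\bar\Delta_k$ are orthogonal, so that by~(i),
\[
n\|\chi^h_n-\widehat\chi^h_n\|_2\leq\Big(\sum_{k=1}^n\E[\Delta_k^2]\Big)^{1/2}+\sum_{k=1}^n\|\bar\Delta_k\|_2\leq C\big((n\bar\gamma_n)^{1/2}+n\bar\gamma_n\big).
\]
As $n\bar\gamma_n\geq\gamma_1$, the right-hand side is at most $Cn\bar\gamma_n$, which proves~(iii).\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\step{Step~1. The VaR error at one level.}
Fix $\ell\geq1$ and write $h:=h_\ell$ and $h':=h_{\ell-1}=Mh$. The difference $D_n:=e^h_n-e^{h'}_n$ between the two errors at this level satisfies
\[
D_n=D_{n-1}-\gamma_nJ_n,\qquad J_n:=H(\xi^h_{n-1},X_h^{(n)})-H(\xi^{h'}_{n-1},X_{h'}^{(n)}).
\]
As $J_n\in\{0,\pm\kappa\}$, we have $J_n^2=\kappa|J_n|$. We move both thresholds in $J_n$ to $\xi^0_\star$, using conditionally on $\cF_{n-1}$ that
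\[
\E[|H(\xi,X_h)-H(\xi^0_\star,X_h)|]=\kappa|F_h(\xi)-F_h(\xi^0_\star)|\leq C|\xi-\xi^0_\star|,
\]
and likewise for $h'$. If $\xi^0_\star$ separates $X_h$ from $X_{h'}$, it separates one of them from $X_0$. Hence by Proposition~\ref{prp:bias}(i)--(ii) and Theorem~\ref{thm:nsa}(i),
\begin{align*}
\E[J_n^2]&\leq C\big(\E[|\xi^h_{n-1}-\xi^0_\star|]+\E[|\xi^{h'}_{n-1}-\xi^0_\star|]+\P[A_h(\xi^0_\star)]+\P[A_{h'}(\xi^0_\star)]\big)\\
&\leq C(\gamma_n^{1/2}+h^{1/2}).
\end{align*}
As in~\cite{Frikha,CFL}, we linearise both drifts with the same slope $a_0$ and write
\[
\E[J_n\,|\,\cF_{n-1}]=V_h'(\xi^h_{n-1})-V_{h'}'(\xi^{h'}_{n-1})=:a_0D_{n-1}+r_n.
\]
By \eqref{eq:taylor} and Proposition~\ref{prp:bias}(iii), $|V_h'(\xi^h_\star+x)-a_0x|\leq C(x^2+h^{1/4}|x|)$, and likewise for $h'$. Theorem~\ref{thm:nsa}(i) then gives $\E[r_n^2]\leq C(\gamma_n^2+\gamma_nh^{1/2})$. Expanding $D_n^2$ and using $2|D_{n-1}r_n|\leq a_0D_{n-1}^2+r_n^2/a_0$, we obtain
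\begin{align*}
\E[D_n^2]&\leq(1-a_0\gamma_n)\E[D_{n-1}^2]+\frac{\gamma_n}{a_0}\E[r_n^2]+\gamma_n^2\E[J_n^2]\\
&\leq(1-\lambda\gamma_n)\E[D_{n-1}^2]+C\gamma_n(\gamma_n^{3/2}+\gamma_nh^{1/2}).
\end{align*}
Since $\E[D_0^2]\leq C$, Lemma~\ref{lmm:chung} applies with $b_n=\gamma_n^{3/2}+\gamma_nh^{1/2}$ and with $A$ independent of $\ell$. Thus
\begin{equation}\label{eq:level}
\E[D_n^2]\leq C(\gamma_n^{3/2}+\gamma_nh_\ell^{1/2}).
\end{equation}

\step{Step~2. Proof of \eqref{eq:var}.}
We have $\xi\ML-\xi^{h_L}_\star=\sum_{\ell=0}^LT_\ell$, where $T_0:=e^{h_0}_{N_0}$ and, for $\ell\geq1$, $T_\ell$ is the variable $D_{N_\ell}$ of level $\ell$. The $T_\ell$ are independent given $\cF_0$, so that their conditional variances add up. Therefore
\[
\E[(\xi\ML-\xi^{h_L}_\star)^2]\leq\sum_{\ell=0}^L\E[T_\ell^2]+\Big(\sum_{\ell=0}^L\|\E[T_\ell\,|\,\cF_0]\|_2\Big)^2.
\]
Theorem~\ref{thm:nsa}(i)--(ii) gives $\E[T_0^2]\leq C\gamma_{N_0}$ and $\|\E[T_\ell\,|\,\cF_0]\|_2\leq C\gamma_{N_\ell}$. Together with \eqref{eq:level} and $\gamma_{N_0}^2\leq\gamma_1\gamma_{N_0}$, this proves \eqref{eq:var}.

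\step{Step~3. Proof of \eqref{eq:es}.}
Define $\widehat\chi\ML$ by replacing every $\chi$ with $\widehat\chi$ in \eqref{eq:ml}. By Theorem~\ref{thm:nsa}(iii),
\begin{equation}\label{eq:es1}
\|\chi\ML-\widehat\chi\ML\|_2\leq C\sum_{\ell=0}^L\bar\gamma_{N_\ell}.
\end{equation}
Now $\widehat\chi\ML$ is an ordinary multilevel Monte Carlo estimator: a sum of independent averages of i.i.d.~variables, with total mean $\chi^{h_L}_\star$. A summand of level $0$ has finite variance. At a level $\ell\geq1$, the Lipschitz property of $\psi$, \eqref{eq:nested} and Proposition~\ref{prp:bias}(ii) give
\[
\|\psi(\xi^{h_\ell}_\star,X_{h_\ell})-\psi(\xi^{h_{\ell-1}}_\star,X_{h_{\ell-1}})\|_2\leq\kappa|\xi^{h_\ell}_\star-\xi^{h_{\ell-1}}_\star|+\kappa\|X_{h_\ell}-X_{h_{\ell-1}}\|_2\leq Ch_\ell^{1/2}.
\]
Consequently,
\begin{equation}\label{eq:es2}
\E[(\widehat\chi\ML-\chi^{h_L}_\star)^2]\leq C\bigg(\frac1{N_0}+\sum_{\ell=1}^L\frac{h_\ell}{N_\ell}\bigg).
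\end{equation}
Finally, averaging the inequality $\gamma_k\leq\gamma_1k^{-(\beta\wedge\frac12)}$ over $k\leq N_0$ gives $\bar\gamma_{N_0}^2\leq CN_0^{-(1\wedge2\beta)}$. Hence \eqref{eq:es1} and \eqref{eq:es2} imply \eqref{eq:es}.\qed

\end{document}
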